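# Shortest Confidence Intervals and Exploration for Reinforcement Learning with Non-Unique Optimal Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how short a confidence interval for a Q-value or an optimal value can be when it must be valid for every Markov decision process (MDP), including those with tied or nearly tied actions. We identify the exact asymptotic length at each communicating MDP, both under a fixed exploration policy and under free exploration along one trajectory. A single procedure, valid at every sample size, attains this length at all such MDPs. For a fixed policy, we evaluate the length up to universal constants by a variational formula. With $k$ ties, it is at most of order $k^{1/4}$ standard errors and this order is attained, whereas the plug-in error can be of order $k^{1/2}$. Fixed sampling allocations can be polynomially suboptimal: drawing the exploration policy at random can reduce the factor $k^{1/4}$ to at most order $\log k$.

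## 1. Introduction

We consider a reinforcement learning (RL) agent that explores an unknown discounted MDP for $n$ steps. It then reports a confidence interval for an optimal value, a Q-value, or a difference of Q-values. The interval should be short, and its coverage should not depend on properties of the MDP that the agent cannot verify.

Zhu, Dong and Lam (2019) give an asymptotic solution when the optimal policy is unique. They prove a central limit theorem, build intervals from its variance, and optimize that variance over exploration policies. When optimal actions are tied, they show that the limit can be non-Gaussian, and they give neither an interval nor an exploration rule. They also list coverage at finite sample sizes as an unresolved limitation. The two difficulties are connected, because data cannot distinguish a tie from a gap of order $n^{-1/2}$.

In this paper, we require intervals to be *honest*, meaning that they have the stated coverage for every MDP and every $n$. We obtain three results.

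1. **An exact efficiency bound (Theorem 1).** At each communicating MDP, the locally minimax expected length is asymptotic to $\ell_\alpha/\sqrt n$, where $\ell_\alpha$ is the value of a Gaussian problem. One honest procedure attains it at all these MDPs, without knowing which actions are tied. The result covers the joint choice of the exploration rule and the interval.
2. **A formula for the bound (Theorems 2 and 3).** Under a fixed policy, $\ell_\alpha$ is determined up to universal constants by the inner product of two independent random perturbations of the MDP. For optimal values in several common classes of MDPs, the formula reduces to a convex program.
3. **A benefit from randomized exploration (Theorem 4).** Without ties, a fixed allocation is optimal. With $k$ ties, every fixed allocation can be worse than a random one by a factor of order $k^{1/4}/\log k$.

Our question belongs to the literature on non-regular inference. At ties, regular estimators generally do not exist (Hirano and Porter 2012) and the standard bootstrap fails (Fang and Santos 2019). Robins (2004) and Laber et al. (2014) construct conservative intervals for dynamic treatment regimes. Luedtke and van der Laan (2016), Shi et al. (2022), Whitehouse et al. (2025) and Lu et al. (2026) develop asymptotic inference for optimal values. Dann et al. (2019) and Kueffner et al. (2026) give finite-sample certificates for MDPs. To our knowledge, the shortest honest length at an MDP with ties was not known, even up to constant factors.

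Methodologically, we build on the link between honest intervals and testing (Pratt 1961, Low 1997, Armstrong and Kolesár 2018, Elliott et al. 2015). Fourth-root rates are familiar from confidence balls and signal detection (Li 1989, Ingster and Suslina 2003). Their lower bounds use the second moment of a mixture likelihood ratio, which need not be sharp for a given prior (Addario-Berry et al. 2010). The main step in Theorem 2 shows that conditioning and rescaling the prior make this method sharp up to constants for every set of Gaussian alternatives. Our passage to a Gaussian problem follows Le Cam's approach. Hirano and Porter (2023) give related representations for batched experiments.

Our work also relates to pure exploration in MDPs, where algorithms typically target a deterministic allocation (Zhu et al. 2019, Al Marjani et al. 2021, Hu et al. 2026). Our random allocation adapts precision sampling from streaming algorithms (Andoni et al. 2011, Andoni 2017).

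Section 2 sets up the problem. Section 3 gives the efficiency bound and evaluates it. Section 4 studies exploration, Section 5 works out an example, and Section 6 concludes. The appendices contain the proofs.

### 1.1. Notations

We write $x\circ y$ for the coordinatewise product. Square roots, ratios and inequalities of vectors are also coordinatewise. Let $\langle x,y\rangle_w=\sum_iw_ix_iy_i$, with norm $\|x\|_w$. Unsubscripted norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $|C|$ is the length of an interval. The upper $p$-quantile of $\mathcal N(0,1)$ is $z_p$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\lesssim_\alpha$ hides constants depending only on $\alpha$.

## 2. Problem Setup

An MDP $\mathcal M$ has $m_s$ states, $m_a\ge2$ actions and a known discount factor $\gamma\in(0,1)$. We index its $N=m_sm_a$ state-action pairs by $i=(s,a)$. A visit to $i$ produces a reward and a next state $(R,s')$ from an unknown law, independently of the past. The transition kernel is $P$, and $(Pu)(i)=\sum_{s'}P(s'|i)u(s')$.

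**Assumption 1.** Rewards lie in $[0,1]$.

Let $Q$ and $V^*$ be the optimal Q-values and value function. For given vectors $b$ and $c$, the target is
$$\tau(\mathcal M)=b^TV^*+c^TQ.$$
This includes each Q-value, each difference of Q-values, and the optimal value $\chi^*=\rho^TV^*$ under a known initial distribution $\rho$. Define
$$\Delta(s,a)=V^*(s)-Q(s,a),\qquad T=\{i:\Delta(i)=0\},\qquad \sigma_i^2=\operatorname{Var}\big(R+\gamma V^*(s')\mid i\big).$$
The number of ties is $k=|T|-m_s$, which is zero exactly when the optimal policy is unique. Any of the variances may vanish.

The data are one trajectory of length $n$. We consider two regimes.

* **Fixed policy.** Actions follow a given stationary policy $\pi_u$ with positive action probabilities. We set $\Pi=\{\pi_u\}$.
* **Free exploration.** The agent may choose actions by any randomized, history-dependent rule. We let $\Pi$ be the set of stationary policies with positive action probabilities, and $\pi_u$ the uniform policy.

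Fix $\alpha\in(0,1/4]$. A procedure reports a closed interval $C_n$, possibly randomized or empty. It is **honest** if
$$\mathbb P_{\mathcal M}\big(\tau(\mathcal M)\in C_n\big)\ge1-\alpha$$
for every $n$ and every MDP satisfying Assumption 1. We study its length at MDPs that also satisfy the following condition.

**Assumption 2.** The MDP is communicating: each state can be reached from each other state under some policy.

Each $\pi\in\Pi$ then has a positive stationary distribution $w_\pi$ on pairs, which we call its allocation. The set $\mathcal W=\{w_\pi:\pi\in\Pi\}$ is convex. Under free exploration, it consists of the positive probability vectors satisfying the balance equations $\sum_aw(s,a)=\sum_iw(i)P(s|i)$. The policy $\pi(a|s)\propto w(s,a)$ realizes $w$ (Zhu et al. 2019, Lemma 1).

## 3. Shortest Honest Confidence Intervals

### 3.1. The Local Problem

For $\theta\in\mathbb R^N$, let $U(\theta)\in\mathbb R^{m_s}$ be the unique solution of
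$$U(s)=\max_{a:(s,a)\in T}\{\theta(s,a)+\gamma(PU)(s,a)\}.$$
Define
$$\psi(\theta)=b^TU(\theta)+c^T\big(\theta+\gamma PU(\theta)\big),$$
$$L_0=\{\theta:\text{ for some }u,\ \theta(s,a)=u(s)-\gamma(Pu)(s,a)\text{ on }T\},$$
$$f(\zeta)=\psi(\sigma\circ\zeta),\qquad L=\{\zeta:\sigma\circ\zeta\in L_0\}.$$
The functions $U,\psi,f$ are Lipschitz and positively homogeneous. Adding the element of $L_0$ associated with $u$ to $\theta$ adds $u$ to $U(\theta)$. Consequently $\psi$ is additive along $L_0$, and
$$f(\zeta+h)=f(\zeta)+f(h)\qquad\text{for }h\in L. \tag{1}$$
The subspace $L$ has codimension at most $k$.

Let $\mathcal M_{n,\zeta}$ be obtained by multiplying the outcome law at each pair $i$ by
$$\exp\Big\{\frac{\zeta_i\,(R+\gamma V^*(s'))}{\sigma_i\sqrt n}\Big\}$$
and normalizing. Pairs with $\sigma_i=0$ are unchanged. We show in Appendix A.1 that this changes the target by $f(\zeta)/\sqrt n+O(1/n)$. Directions in $L$ preserve all ties to first order.

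The *local problem* has an unknown parameter $\zeta\in\mathbb R^N$. A **plan** specifies a number of stages $J$ and a finite menu of policies in $\Pi$. In stage $j$, it chooses $\pi_j$ from the menu, as a randomized function of the past, and observes
$$Y_j\sim\mathcal N\big(\sqrt{w_{\pi_j}/J}\circ\zeta,\ I\big).$$
It then reports an interval $C$. The plan is $\alpha$-honest if $\mathbb P_\zeta(f(\zeta)\in C)\ge1-\alpha$ for all $\zeta\in\mathbb R^N$. Taking infima over such plans, set
$$\ell_\alpha=\inf\ \sup_{\zeta\in L}\mathbb E_\zeta|C|,\qquad \ell^\circ_\alpha=\inf\ \mathbb E_0|C|.$$
The supremum over $L$ excludes gains from tailoring an interval to one parameter value. Such gains are possible even for a normal mean (Pratt 1961).

### 3.2. The Efficiency Bound

**Theorem 1.** *Consider either regime.*

*(a) For every honest procedure and every $\mathcal M$ satisfying Assumptions 1 and 2,*
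$$\sup_{\zeta\in L}\ \limsup_{n\to\infty}\sqrt n\,\mathbb E_{\mathcal M_{n,\zeta}}|C_n|\ge\ell_\alpha,\qquad \liminf_{n\to\infty}\sqrt n\,\mathbb E_{\mathcal M}|C_n|\ge\ell_\alpha^\circ.$$

*(b) Algorithm 1 is honest. For every such $\mathcal M$ and every $\zeta\in L$, including $\zeta=0$, it satisfies*
$$\limsup_{n\to\infty}\sqrt n\,\mathbb E_{\mathcal M_{n,\zeta}}|C_n|\le\ell_\alpha.$$

In the algorithm, to *give up* is to report the interval with endpoints $\pm(\|b\|_1+\|c\|_1)/(1-\gamma)$, which always contains $\tau$. For $v\in\mathbb R^{m_s}$, write $\tau_v=b^Tv+\sum_{s,a}c(s,a)v(s)$.

> **Algorithm 1.** Set $\delta=1/\log n$, $\varepsilon=n^{-2/5}$, $m=\lceil n^{7/8}\rceil$ and $n'=(1-\delta)n$. Give up if $n<n_0$, where $n_0$ depends only on $m_s,m_a,\gamma,\alpha$.
>
> 1. **Pilot.** Run $\pi_u$ for $m$ steps. From the first $\lceil\delta m\rceil$ outcomes of each pair, compute the empirical kernel $\hat P$, the empirical Q-values $\hat Q$, and $v(s)=\max_a\hat Q(s,a)$. Give up if there are too few outcomes or $\hat P$ is not communicating. Let $\hat T=\{(s,a):\hat Q(s,a)\ge v(s)-3\varepsilon\}$. Let $\hat\sigma_i^2$ be $\delta^2$ plus the empirical variance of $R+\gamma v(s')$, the latter rounded up to a multiple of $1/n$.
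> 2. **Planning.** Form the local problem $(\hat f,\hat L,\hat w_\pi)$ from $(\hat P,\hat T,\hat\sigma)$. Consider its $(\alpha-2n^{-1/4})$-honest plans with $J\le\log n$, with $|C|\le\log n$ always, and with $\hat w_\pi\ge\delta$ on the menu. Choose one whose worst expected length on $\hat L$ is within $\delta$ of the infimum. Give up if there is none.
> 3. **Sampling.** In stage $j$, run the policy $\pi_j$ chosen by the plan for $\lfloor(n-m)/J\rfloor$ steps. For $i=(s,a)$, let $X_i$ average $R+\gamma v(s')-v(s)$ over the first $n_i=\lfloor n'\hat w_{\pi_j}(i)/J\rfloor$ visits in this stage. Give up if there are fewer. Pass $Y_j(i)=(\sqrt{n_i}X_i+\delta Z_{ij})/\hat\sigma_i$ to the plan, where the $Z_{ij}$ are independent standard normals.
> 4. **Output.** If the plan reports $C$, report $\tau_v+C/\sqrt{n'}$.

Coverage needs only that $\hat T$ contain the optimal pairs. It therefore holds even when the pilot mistakes a small gap for a tie.

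Define the standard error of an allocation, and its best value, by
$$\bar\sigma(w)=\sup_{\|\zeta\|_w\le1}|f(\zeta)|,\qquad \sigma^*=\inf_{w\in\mathcal W}\bar\sigma(w).$$
When $k=0$, $\bar\sigma(w)$ is the asymptotic standard deviation of the plug-in estimator.

**Corollary 1.** *If the optimal policy is unique, then $\ell_\alpha=2z_{\alpha/2}\sigma^*$.*

Thus the length obtained by minimizing the variance of Zhu et al. (2019) is optimal among all adaptive exploration rules. Finite-sample validity costs nothing to first order.

### 3.3. The Length under a Fixed Exploration Policy

For an allocation $w$, define
$$\Gamma_\alpha(w)=\sup\Big\{\mathbb E|f(\xi)|:\ \mathbb E\exp\big|\langle\xi,\xi'\rangle_w\big|\le1/\alpha\Big\}. \tag{2}$$
The supremum is over random vectors $\xi\in\mathbb R^N$, and $\xi'$ is an independent copy of $\xi$.

**Theorem 2.** *Under a fixed policy with allocation $w$,*
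$$\ell_\alpha^\circ\asymp\ell_\alpha\asymp\Gamma_\alpha(w).$$

The constants do not depend on the MDP, its size, the discount factor, the policy, the target or $\alpha$. In particular, an honest interval designed for one known MDP improves on Algorithm 1 there by at most a universal factor.

Deterministic $\xi$ in (2) give the usual two-point bound $\bar\sigma(w)\sqrt{\log(1/\alpha)}$. A random perturbation can be much larger, provided that two independent copies are nearly orthogonal. This matters at ties, because perturbations of either sign can raise a maximum.

**Corollary 2.** *Under a fixed policy, $\bar\sigma(w)\lesssim\ell_\alpha\lesssim_\alpha(1+k^{1/4})\,\bar\sigma(w)$.*

Section 5 shows that the exponent $1/4$ is attained.

### 3.4. An Explicit Interval for the Optimal Value

Let the target be $\chi^*$. For an optimal stationary policy $\pi$, let $d^\pi(i)$ and $d^\pi(s)$ be its expected discounted visit counts, starting from $\rho$. With maxima taken over these policies,
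$$f(\zeta)=\max_\pi\sum_{i\in T}d^\pi(i)\sigma_i\zeta_i,\qquad \bar\sigma(w)^2=\max_\pi\sum_{i\in T}\frac{d^\pi(i)^2\sigma_i^2}{w_i}. \tag{3}$$

Let $\pi_0$ choose uniformly among optimal actions. Let $f_0(\zeta)$ be its value, and $A_i(\zeta)$ the advantage of pair $i$ relative to it, when the reward vector is $\sigma\circ\zeta$. These functions are linear, and $A_i$ vanishes on $L$ for $i\in T$. The performance difference identity gives
$$f(\zeta)-f_0(\zeta)=\max_\pi\sum_{i\in T}d^\pi(i)A_i(\zeta)\ge0. \tag{4}$$

Under a fixed policy, the local observations reduce to $\hat\zeta\sim\mathcal N(\zeta,\operatorname{diag}(1/w))$. Put $\sigma_0^2=\operatorname{Var}f_0(\hat\zeta)$ and $G_{ij}=\operatorname{Cov}(A_i(\hat\zeta),A_j(\hat\zeta))$. For $i=(s,a)\in T$, put $\bar d_i=\max_\pi d^\pi(s)$. Define
$$D_\lambda=\sum_{i\in T}\frac{\bar d_i^2}{\lambda_i},\qquad F_\lambda=\Big(\sum_{i,j\in T}\lambda_i\lambda_jG_{ij}^2\Big)^{1/2},\qquad \Psi=\inf_{\lambda>0}\frac{D_\lambda+F_\lambda}2.$$
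This is a convex program.

Let $K\ge1$ satisfy $d^\pi(s)\le Kd^{\pi'}(s)$ at every state with tied actions, for all optimal policies $\pi,\pi'$ with $\pi'\ge\pi_0/2$. We can take $K=1$ if tied actions have identical transitions. We can take $K=(2m_a)^H$ if states with ties occur only in the first $H$ steps, as in an $H$-stage treatment regime.

**Theorem 3.** *For the target $\chi^*$ under a fixed policy,*
$$\sigma_0+\frac{\Psi}{Km_a}\lesssim\ell_\alpha\lesssim_\alpha\sigma_0+\Psi.$$
*The upper bound is achieved by optimizing $\lambda$ in the $\alpha$-honest interval*
$$\Big[f_0(\hat\zeta)-z_{\alpha/4}\sigma_0,\ \ f_0(\hat\zeta)+z_{\alpha/4}\sigma_0+\sqrt{D_\lambda\,(2S_\lambda+14F_\lambda/\alpha)_+}\Big], \tag{5}$$
*where $S_\lambda=\sum_{i\in T}\lambda_i\big(A_i(\hat\zeta)^2-G_{ii}\big)$.*

Interval (5) evaluates one optimal policy. It then uses a weighted chi-square statistic to bound the improvement that the other candidate actions could provide.

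## 4. Exploration Policy

We keep the target $\chi^*$ and allow free exploration. The natural extension of variance minimization is to minimize the convex function $\bar\sigma(w)^2$ in (3). This can leave the factor $k^{1/4}$ in place, because it may measure many advantages with low precision. It can be better to measure a few randomly selected advantages precisely.

Let $\kappa\in[1,\infty]$ be the smallest number such that
$$\inf_{w\in\mathcal W}\operatorname{Var}A_i(\hat\zeta)\le\kappa\sigma_i^2\qquad\text{for all }i\in T.$$
It compares the cost of measuring one advantage with the cost of sampling its own pair directly.

For an upper bound on $\kappa$, let $t_{\rm ret}=\max_{i\in T}(\sup_{w\in\mathcal W}w_i)^{-1}$, the largest among the best achievable mean return times. Write $A_i(\zeta)=\sum_{j\in T}g_{ij}\sigma_j\zeta_j$, where $\sum_j|g_{ij}|\le2/(1-\gamma)$. Mix allocations that nearly maximize each $w_j$, with weights proportional to $|g_{ij}|\sigma_j$. This gives
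$$\kappa\le\frac{4\,t_{\rm ret}}{(1-\gamma)^2}\cdot\frac{\max_{i\in T}\sigma_i^2}{\min_{i\in T}\sigma_i^2}.$$

**Theorem 4.** *For the target $\chi^*$ under free exploration,*
$$\sigma^*/8\le\ell_\alpha^\circ\le\ell_\alpha\lesssim_\alpha\sigma^*\min\big\{1+k^{1/4},\ \sqrt\kappa\log N\big\}.$$
*The second upper bound is achieved by a one-stage plan that uses Algorithm 2.*

> **Algorithm 2 (random allocation).** Let $T_+=\{i\in T:\sigma_i>0\}$.
>
> 1. Choose $p\in\mathcal W$ with $\bar\sigma(p)\le2\sigma^*$. For each $i\in T_+$, choose $w^{(i)}\in\mathcal W$ under which $\operatorname{Var}A_i(\hat\zeta)\le2\kappa\sigma_i^2$.
> 2. Draw independent unit exponentials $E_i$. Let $t_i$ be $\min\{1,p_i/E_i\}$ rounded up to a multiple of $1/N$, and let $\bar t=\sum_{i\in T_+}t_i$.
> 3. Use the stationary policy with allocation $w=\frac12p+\frac12\sum_{i\in T_+}(t_i/\bar t)\,w^{(i)}$.

By Theorem 1, these bounds also hold for the best honest procedure in the unknown MDP.

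## 5. An Illustrative Example

Place $k\ge2$ states on a cycle and let $\rho$ be uniform. At each state, two actions stay in place and pay a Bernoulli$(1/2)$ reward. A third action moves to the next state and pays zero. There are $k$ ties, $K=1$, and $\bar d_i=1/(k(1-\gamma))$.

The two tied advantages at state $s$ are $\pm(\zeta_{s,1}-\zeta_{s,2})/4$. Their estimates have variance $v_s=(w_{s,1}^{-1}+w_{s,2}^{-1})/16$ and are independent across states. Concentrating on one state shows that $\kappa=1$. Identity (8) below and Hölder's inequality give
$$\Psi=\frac{2}{k(1-\gamma)}\Big(\sum_sv_s^{2/3}\Big)^{3/4}\ge\frac{k^{1/4}}{1-\gamma}.$$
The inequality uses $v_s\ge1/(4(w_{s,1}+w_{s,2}))$ and convexity. It holds for every allocation, and the uniform policy attains its order.

Under the uniform policy, $\bar\sigma(w)\asymp1/(1-\gamma)$. The scaled plug-in error converges to $f(Z/\sqrt w)$ with $Z\sim\mathcal N(0,I)$, whose mean is of order $\sqrt k/(1-\gamma)$. For fixed $\alpha$, in units of $1/((1-\gamma)\sqrt n)$, we obtain the following orders.

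| Quantity | Order |
|---|---|
| Standard error under the uniform policy | $1$ |
| Plug-in bias under the uniform policy | $k^{1/2}$ |
| Shortest honest length under the best fixed policy | $k^{1/4}$ |
| Honest length under a random allocation | at most $\log k$ |

For large $k$, an interval whose length under a fixed policy is a bounded multiple of the standard error therefore cannot be honest. This applies, for example, to estimating the set of ties and then inverting the plug-in limit law.

## 6. Concluding Remarks

We have identified the shortest honest intervals for Q-values and optimal values without assuming a unique optimal policy. The efficiency bound is exact, and one procedure attains it at every communicating MDP. Ties can change both the order of the bound and the form of good exploration.

Three limitations remain. First, the length guarantee is asymptotic at each MDP, although coverage holds at every sample size. We have not optimized $n_0$, and $n$ must be large enough to resolve the positive gaps. Many gaps at the noise level lead to the harder estimation problem studied by Lepski et al. (1999).

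Second, we do not give a polynomial-time method for the exactly optimal plan or for (2). The plans in Theorems 3 and 4 are explicit, but lose the stated factors.

Lastly, Theorem 4 evaluates the free-exploration bound only up to a factor $\sqrt\kappa\log N$. A counterpart of Theorem 2 for free exploration remains open.

## Appendix A. Proofs of the Results in Section 3

### A.1. Two Lemmas

**Lemma 1.** *Let $T'\supseteq T$, let $P'$ be any kernel, and let $v\in\mathbb R^{m_s}$. Define $U',\psi',L_0'$ from $(P',T')$. Put*
$$u=V^*-v,\qquad \mu(s,a)=\mathbb E[R+\gamma v(s')\mid s,a]-v(s),\qquad \theta=\mu+\gamma(P-P')u.$$
*Then $U'(\theta)=u$, $\tau=\tau_v+\psi'(\theta)$, and $\theta+\Delta\in L_0'$.*

*Proof.* The Bellman equation gives $(\theta+\gamma P'u)(s,a)=Q(s,a)-v(s)=u(s)-\Delta(s,a)$. Its maximum over the actions in $T'$ is $u(s)$. All three claims follow. ∎

Apply Lemma 1 to $\mathcal M_{n,\zeta}$, with $(P',T',v)$ equal to $(P,T,V^*)$ of $\mathcal M$. This is allowed for large $n$, because positive gaps stay positive. Kernels and values change by $O(n^{-1/2})$, so
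$$\theta=-\Delta+\sigma\circ\zeta/\sqrt n+O(1/n).$$
Since $\Delta$ vanishes on $T$, it lies in $L_0$. Hence
$$\tau(\mathcal M_{n,\zeta})=\tau(\mathcal M)+f(\zeta)/\sqrt n+O(1/n). \tag{6}$$
On $T$, the perturbed gaps equal $U(\theta)(s)-(\theta+\gamma PU(\theta))(s,a)$. This Lipschitz function of $\theta$ vanishes on $L_0$. For $\zeta\in L$, the gaps of $\mathcal M_{n,\zeta}$ on $T$ are therefore $O(1/n)$.

For any plan, the chain rule and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P_\zeta,\mathbb P_{\zeta'})\le\tfrac12\|\zeta-\zeta'\|_{\bar w}\le\tfrac12\|\zeta-\zeta'\|,\qquad \bar w=\mathbb E_\zeta\Big[\frac1J\sum_jw_{\pi_j}\Big]\in\mathcal W. \tag{7}$$

**Lemma 2.** *Let $(f_l,L_l,w^l_\pi)$ be the local problems formed from $(P_l,T,\sigma^l)$, where $P_l\to P$ and $\sigma^l\to\sigma$. For every $t>0$, there is an $\alpha''<\alpha$ such that, for all large $l$, problem $l$ has an $\alpha''$-honest plan with*
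$$\sup_{\zeta\in L_l}\mathbb E_\zeta|C|\le\ell_\alpha+t.$$
*Its menu, its number of stages, and a deterministic bound on $|C|$ can be chosen independently of $l$.*

*Proof.* The $f_l$ have a common Lipschitz constant $B$. By the contraction property, $e_l=\sup_{\|\zeta\|\le1}|f_l(\zeta)-f(\zeta)|\to0$. Also $w_\pi^l\to w_\pi$ for each $\pi$. Passing to the limit in the definition of $L_l$ shows that every limit point of a bounded sequence $h_l\in L_l$ lies in $L$. Thus $\sup\{\operatorname{dist}(h,L):h\in L_l,\|h\|\le1\}\to0$.

Choose an $\alpha'$-honest plan for the limit problem, with $\alpha'<\alpha$ and worst expected length on $L$ at most $\ell_\alpha+t/2$. To obtain one, take a nearly optimal plan and, with small probability, replace it by a fixed-length $(\alpha/2)$-honest interval around $f(\hat\zeta)$. Let $J$ be its number of stages.

For problem $l$, use $(r+1)J$ stages, where $r$ is large and fixed. The first $J$ stages use $\pi_u$. They give a Gaussian estimate $\tilde\zeta$ with mean $\zeta$ and bounded covariance. Let $h$ be its orthogonal projection onto $L_l$, and choose $B'$ with $\mathbb P(\|\tilde\zeta-\zeta\|>B')\le(\alpha-\alpha')/2$.

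Use $r$ further stages for each stage of the chosen plan, and subtract the contribution of $h$ from the observations. Put $\eta^2=(r-1)/(r+1)$. For large $l$, we have $rw^l_\pi/(r+1)\ge\eta^2w_\pi$ on the menu. Shrinking the pooled observations and adding independent noise therefore simulates the limit problem at parameter $\eta(\zeta-h)$.

Divide the resulting interval by $\eta$, shift it by $f_l(h)$, and widen each side by $e_l(\|\tilde\zeta-h\|+B')$. Intersect it with $[f_l(\tilde\zeta)-BB',f_l(\tilde\zeta)+BB']$. By (1), $f_l(\zeta)=f_l(h)+f_l(\zeta-h)$, so the result is $\alpha''$-honest with $\alpha''=(\alpha+\alpha')/2$.

If $\zeta\in L_l$, then $\zeta-h\in L_l$, and both $\|\zeta-h\|$ and $\|\tilde\zeta-h\|$ are at most $\|\tilde\zeta-\zeta\|$. The expected widening and $\mathbb E\operatorname{dist}(\zeta-h,L)$ therefore tend to zero, uniformly on $L_l$. The length is capped at $2BB'$, so (7) bounds its expectation by $(\ell_\alpha+t/2)/\eta+o(1)$. Choose $r$ large enough. ∎

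### A.2. Proof of Theorem 1(a)

We first replay the procedure using finitely many batches of independent outcomes. Fix $t>0$ and $J$, and divide the trajectory into $J$ segments of nearly equal length.

Under $\mathcal M$, the visit frequencies in each segment approach the closure $\overline{\mathcal W}$ in probability. For a fixed policy, this is the ergodic theorem. For free exploration, the visit counts satisfy the balance equations up to a boundary term and a martingale with bounded increments.

For $w\in\overline{\mathcal W}$, the vector $(w+tw_{\pi_u})/(1+t)$ belongs to $\mathcal W$. Hence the open sets $\{x:x<(1+t)w_\pi\}$ cover $\overline{\mathcal W}$. Choose a finite subcover. Its policies and $\pi_u$ form our menu.

A batch of type $\pi$ consists of $\lceil(1+t)w_\pi(i)\lceil n/J\rceil\rceil$ fresh outcomes of each pair $i$. Start with $J_0=\lceil1/\min_iw_{\pi_u}(i)\rceil$ batches of type $\pi_u$. This stores enough outcomes to play any segment. After each segment, draw a batch from the menu that replaces at least the outcomes just used. If no such batch exists, use type $\pi_u$ from then on and report the empty set. This failure has vanishing probability under $\mathcal M$.

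There are $J'=J+J_0$ batches. Let $\pi_j$ be the type of batch $j$. For $\sigma_i>0$, let $Y_j(i)$ be the sum of $R+\gamma V^*(s')$ over its outcomes at $i$, standardized under $\mathcal M$. Coordinates with $\sigma_i=0$ affect neither $f$ nor $\mathcal M_{n,\zeta}$, and we omit them. With $\beta=(1+t)J'/J$, the log-likelihood ratio of $\mathcal M_{n,\zeta}$ to $\mathcal M$ is
$$\sum_{j=1}^{J'}\Big(\big\langle\sqrt{\beta w_{\pi_j}/J'}\circ\zeta,\,Y_j\big\rangle-\frac{\beta}{2J'}\|\zeta\|_{w_{\pi_j}}^2\Big)+o(1).$$

Along a subsequence, the types, the $Y_j$, and the endpoints of the replayed interval $\sqrt n(C_n-\tau(\mathcal M))$ converge jointly under $\mathcal M$, allowing infinite endpoints. By the central limit theorem, each limiting $Y_j$ is standard normal and independent of $(\pi_1,Y_1,\ldots,\pi_j)$. The conditional laws of the types given the past, and of the endpoints given all types and observations, define a plan with output $C$.

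The limiting likelihood ratio has mean one, so $\mathcal M_{n,\zeta}$ is contiguous to $\mathcal M$ in the replay and failure remains negligible. Le Cam's third lemma (van der Vaart 1998, Theorem 6.6) says that the limit under $\mathcal M_{n,\zeta}$ is the null limit reweighted by this ratio. It is therefore the law of our plan at parameter $\sqrt\beta\zeta$.

Honesty, (6) and the portmanteau theorem show that $C$ contains $f(\zeta)$ with probability at least $1-\alpha$. Reporting $\sqrt\beta\,C$ thus gives an $\alpha$-honest plan. Length is lower semicontinuous in the endpoints, so along the subsequence,
$$\mathbb E_{\sqrt\beta\zeta}|C|\le\liminf\sqrt n\,\mathbb E_{\mathcal M_{n,\zeta}}|C_n|.$$
Take the supremum over $L$ and let $\beta\downarrow1$ to obtain the first claim. For the second, begin with a subsequence attaining the limit inferior at $\mathcal M$, and take $\zeta=0$. ∎

### A.3. Proof of Theorem 1(b)

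Generate the data from independent infinite lists of outcomes, one for each pair in the pilot and in each stage. Consider an ideal run that reads the required number of entries from each list, whether or not the trajectory visits the pair that often. The actual algorithm either gives up or agrees with the ideal run.

**Coverage.** Constants in this part depend only on $m_s,m_a,\gamma$. Apply Hoeffding's inequality to the pilot averages of $R^j\mathbf 1(s'=x)$, for $j=0,1,2$ and all states $x$. With probability at least $1-1/n$, all errors are $O(n^{-7/16}\log n)$. Call such a pilot *good*. For $n\ge n_0$, contraction then shows that
$$\max_i\|\hat P(\cdot|i)-P(\cdot|i)\|_1,\qquad \|\hat Q-Q\|_\infty,\qquad \max_i\big|\hat\sigma_i^2-\delta^2-\operatorname{Var}(R+\gamma v(s')\mid i)\big|$$
are all at most $\varepsilon$. In particular, $\hat T\supseteq T$.

Condition on a good pilot and apply Lemma 1 with $(\hat P,\hat T,v)$. Set $\zeta^\dagger=\sqrt{n'}\,\theta/\hat\sigma$. Then
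$$\tau=\tau_v+\hat f(\zeta^\dagger)/\sqrt{n'},\qquad \|\theta-\mu\|_\infty\le\varepsilon^2.$$

We use the Wasserstein form of the Berry–Esseen theorem (Chen et al. 2011, Chapter 4). For $r$ i.i.d. centered variables bounded by $B$, their sum divided by $\sqrt r$ is within $W_1$ distance $O(B/\sqrt r)$ of the centered normal law with the same variance. Convolving two laws with $\mathcal N(0,\delta^2)$ makes their total variation distance at most their $W_1$ distance divided by $\delta$.

Here $n_i\ge n\delta^2/2$. Given the past, the total variation distance from the law of $Y_j(i)$ to $\mathcal N(\sqrt{\hat w_{\pi_j}(i)/J}\,\zeta_i^\dagger,1)$ is therefore
$$O\Big(\frac1{\delta\sqrt{n_i}}+\frac{\varepsilon}{\delta^2}+\frac{\sqrt n\,\varepsilon^2}{\delta}\Big).$$
The first term covers normal approximation and the rounding of $n_i$. The second covers the variance error, and the third covers the replacement of $\mu$ by $\theta$.

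Sum over pairs and stages. For $n\ge n_0$, the ideal run is within total variation $n^{-1/4}$ of the chosen plan at $\zeta^\dagger$. Its noncoverage probability is at most $(\alpha-2n^{-1/4})+n^{-1/4}+1/n\le\alpha$. Giving up always covers, so the algorithm is honest.

**Length.** Now let the true MDP be $\mathcal M_{n,\zeta}$ with $\zeta\in L$. Constants may depend on $\mathcal M$ and $\zeta$. Uniformly over good pilots, $\hat P\to P$, $\hat\sigma\to\sigma$, and eventually $\hat T=T$. By Lemma 2, the chosen plan has worst expected length at most $\ell_\alpha+o(1)$ on $\hat L$.

The true gaps on $T$ are $O(1/n)$, and coordinates outside $T$ are unrestricted in $\hat L$. Lemma 1 gives $\operatorname{dist}(\zeta^\dagger,\hat L)=O(n^{-1/2}/\delta)$. Since $|C|\le\log n$, inequality (7) and the approximation above give $\mathbb E|C|\le\ell_\alpha+o(1)$ in the ideal run, given a good pilot.

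It remains to bound the probability of too few visits. Every policy in the menu has $\pi(a|s)\ge\hat w_\pi(s,a)\ge\delta$. By Assumption 2, mean hitting times in its chain on pairs are at most $D=(\log n)^{O(1)}$. The Poisson equation for the indicator of a pair then has a solution bounded by $D$. This has two consequences:

* The true allocation differs from $\hat w_\pi$ by $O(D\varepsilon)$.
* A visit count over $r$ steps differs from its stationary mean by a martingale with increments $O(D)$, plus a term $O(D)$. Its mean-square deviation is $O(D^2r)$.

The required counts are below these means by at least $n\delta^3/2$ for large $n$. By Chebyshev's inequality, some stage falls short with probability at most $(\log n)^{O(1)}/n$. Likewise, the pilot falls short with probability $O(1/m)$. These probabilities, and that of a bad pilot, are $o(n^{-1/2})$. Their contribution to $\sqrt n\,\mathbb E|C_n|$ vanishes. ∎

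### A.4. Proof of Corollary 1

When $k=0$, $f$ is linear and $L=\mathbb R^N$. The usual normal interval gives the upper bound.

For the lower bound, fix a plan and put the prior $\mathcal N(0,r^2I)$ on $\zeta$. The realized average allocation takes finitely many values, all in $\mathcal W$. The posterior of $f(\zeta)$ is therefore normal with standard deviation at least $\sigma^*-o(1)$ as $r\to\infty$. The largest normal probability of an interval is increasing and concave in its length. Jensen's inequality and honesty give $\mathbb E|C|\ge2z_{\alpha/2}(\sigma^*-o(1))$. ∎

### A.5. Proof of Theorem 2

By sufficiency and a change of coordinates, we may assume that a plan observes one $Y\sim\mathcal N(\zeta,I)$ and that the inner product in (2) is Euclidean. Write $\Gamma=\Gamma_\alpha(w)$, which is finite by Appendix A.6. If $\Gamma=0$, then $f=0$ and there is nothing to prove.

For a random vector $\xi$, let
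$$\Lambda_\xi(y)=\mathbb E\exp\{\langle\xi,y\rangle-\|\xi\|^2/2\}.$$
This function is log-convex, with $\mathbb E_0\Lambda_\xi=1$ and $\mathbb E_0\Lambda_\xi^2=\mathbb Ee^{\langle\xi,\xi'\rangle}$.

**Lemma 3.** *Let $\Theta\subset\mathbb R^N$ and $0<\epsilon<1$. Suppose that every test of $\zeta=0$ against $\zeta\in\Theta$ has type I error plus worst type II error greater than $\epsilon$. Then some random vector $\xi$ with values in $\Theta$ satisfies*
$$\mathbb E\exp\big(|\langle\xi,\xi'\rangle|/4\big)\le(4/\epsilon)^4.$$

*Proof.* The minimax theorem for tests (Kraft 1955) says that the least total error is attained and equals $\sup_\nu\{1-\mathrm{TV}(\mathbb P_0,\mathbb P_\nu)\}$, over finitely supported priors $\nu$ on $\Theta$. Choose $\nu$ for which this expression exceeds $\epsilon$, and let $\eta\sim\nu$.

The set $A=\{\Lambda_{\eta/2}\le2/\epsilon\}$ is convex. Markov's inequality gives $\mathbb P_0(A^c)\le\epsilon/2$, so $\mathbb P_\nu(A)\ge\epsilon/2$. Hence the set $H=\{\zeta:\mathbb P_\zeta(A)\ge\epsilon/4\}$ has $\nu(H)\ge\epsilon/4$.

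The Gaussian measure of a translated convex set is log-concave in the translation (Prékopa 1973). Thus $H$ is convex, and $(\eta+\eta')/2\in H$ whenever $\eta,\eta'\in H$. Let $\xi$ have law $\nu(\cdot\mid H)$. Completing the square,
$$\frac2\epsilon\ge\mathbb E_0\big[\Lambda_{\eta/2}^2\mathbf 1_A\big]=\mathbb E\big[e^{\langle\eta,\eta'\rangle/4}\,\mathbb P_{(\eta+\eta')/2}(A)\big]\ge\Big(\frac\epsilon4\Big)^3\mathbb Ee^{\langle\xi,\xi'\rangle/4}.$$
All moments $\mathbb E\langle\xi,\xi'\rangle^j=\|\mathbb E\xi^{\otimes j}\|^2$ are nonnegative. Therefore $\mathbb Ee^{|\langle\xi,\xi'\rangle|/4}\le2\,\mathbb Ee^{\langle\xi,\xi'\rangle/4}$, which proves the claim. ∎

**Upper bound.** By (1), $f(\zeta)=f(\zeta_L)+f(\zeta_\perp)$, where $\zeta_L$ and $\zeta_\perp$ are the projections onto $L$ and $L^\perp$. The first term is linear. It has an $(\alpha/2)$-honest normal interval of length at most $2z_{\alpha/4}\bar\sigma(w)\lesssim\Gamma$.

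For the second term and $j\ge1$, set
$$\epsilon_j=\alpha2^{-j-1},\qquad r_j=\sqrt{\frac{\log(4/\epsilon_j)}{\log(1/\alpha)}}\lesssim\sqrt j.$$
Within $L^\perp$, some test of $0$ against $\{|f|\ge5r_j\Gamma\}$ has total error at most $\epsilon_j$. Otherwise, take $\xi$ from Lemma 3. By Jensen's inequality, $\xi/(4r_j)$ is feasible in (2), which gives the contradiction $5\Gamma/4\le\Gamma$.

Apply all these tests to the projection of $Y$ onto $L^\perp$. Let $j^*$ be the first index at which the null is accepted, and report $[-5r_{j^*}\Gamma,5r_{j^*}\Gamma]$, or $\mathbb R$ if there is none. Noncoverage requires a type II error, so it has probability at most $\sum_j\epsilon_j=\alpha/2$. For $\zeta\in L$, we have $\mathbb P(j^*>j)\le\epsilon_j$, so the expected length is $O(\Gamma)$. Adding the two intervals proves $\ell_\alpha\lesssim\Gamma$.

**Lower bound.** Take an $\alpha$-honest plan and any $\ell>\mathbb E_0|C|$. Let $\phi(Y)$ be the conditional probability that $C\subset[-4\ell,4\ell]$. Honesty and Markov's inequality give $\mathbb E_0\phi\ge1/2$. Honesty also gives $\mathbb E_\zeta\phi\le\alpha$ whenever $|f(\zeta)|>4\ell$.

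Let $\eta$ be any random vector with $|f(\eta)|>4\ell$ almost surely. We claim that
$$M:=\log\mathbb Ee^{2|\langle\eta,\eta'\rangle|}\ge\tfrac1{24}\log(1/\alpha).$$
Assume $M<\infty$ and write $\Lambda=\Lambda_\eta$. Then
$$\tfrac14\le\mathbb E_0[\phi(1-\Lambda)]\le\tfrac12\sqrt{\operatorname{Var}_0\Lambda},$$
so $\mathbb E_0\Lambda^2\ge5/4$ and $M\ge2\log(5/4)$.

To obtain the dependence on $\alpha$, we use Talagrand's (2003) argument for lower tails of partition functions. The Paley–Zygmund inequality gives $\mathbb P_0(\Lambda\ge1/2)\ge e^{-M}/4$. Since $\nabla\log\Lambda$ is the posterior mean of $\eta$, Jensen's inequality for two posterior draws gives
$$\mathbb E_0\big[\Lambda^2e^{\|\nabla\log\Lambda\|^2}\big]\le\mathbb Ee^{2\langle\eta,\eta'\rangle}\le e^M.$$
By Markov's inequality, the set
$$F=\{\Lambda\ge1/2,\ \|\nabla\log\Lambda\|^2\le2M+\log32\}$$
has $\mathbb P_0(F)\ge e^{-M}/8$.

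Gaussian concentration states that $\mathbb E_0\exp(\operatorname{dist}(Y,F)^2/4)\le1/\mathbb P_0(F)$ (Maurey 1991). With probability at least $3/4$, therefore, $\operatorname{dist}(Y,F)\le2\sqrt{M+\log32}$. On that event, convexity of $\log\Lambda$ gives
$$\log\Lambda(Y)\ge-\log2-2\sqrt{(M+\log32)(2M+\log32)}\ge-\log2-3M-2\log32.$$
Thus $\alpha\ge\mathbb E_0[\phi\Lambda]\ge2^{-13}e^{-3M}$. Together with $M\ge2\log(5/4)$, this proves the claim.

Now let $\xi$ be feasible in (2), and put $p(t)=\mathbb P(|f(\xi)|>4\ell t)$ for $t\ge10$. If $p(t)>0$, apply the claim to $\xi/t$ conditioned on this event. Jensen's inequality yields
$$\frac{\log(1/\alpha)}{24}\le\frac2{t^2}\log\frac1{\alpha\,p(t)^2}.$$
Hence $p(t)\le e^{-t^2/200}$. Integration gives $\mathbb E|f(\xi)|\lesssim\ell$. Therefore $\Gamma\lesssim\ell^\circ_\alpha\le\ell_\alpha$. ∎

### A.6. Proof of Corollary 2

Deterministic $\xi$ give the lower bound. For the upper bound, use the coordinates of Appendix A.5. If $\xi$ is feasible, then $\Sigma=\mathbb E\xi\xi^T$ satisfies $\|\Sigma\|_F^2=\mathbb E\langle\xi,\xi'\rangle^2\le2/\alpha$. Truncating $\xi$ first shows that $\Sigma$ is finite.

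Since $f$ is linear on $L$ and $\dim L^\perp\le k$,
$$\mathbb E|f(\xi_L)|\le\bar\sigma(w)\|\Sigma\|_F^{1/2},\qquad \mathbb E|f(\xi_\perp)|\le\bar\sigma(w)\big(\sqrt k\,\|\Sigma\|_F\big)^{1/2}.$$
Thus $\Gamma\le(2/\alpha)^{1/4}(1+k^{1/4})\bar\sigma(w)$. Apply Theorem 2. ∎

### A.7. Proof of Theorem 3

In the same coordinates, write $A_i(\zeta)=\langle a_i,\zeta\rangle$ and $B_\lambda=\sum_i\lambda_ia_ia_i^T$. Then $\|B_\lambda\|_F=F_\lambda$.

**Upper bound.** Put $q=\zeta^TB_\lambda\zeta$. By (4) and Cauchy–Schwarz, $0\le f-f_0\le\sqrt{D_\lambda q}$. The statistic $S_\lambda$ has mean $q$ and variance at most $2F_\lambda^2+4F_\lambda q$. By Chebyshev's inequality, with probability at least $1-\alpha/2$,
$$q\le S_\lambda+\sqrt{(4F_\lambda^2+8F_\lambda q)/\alpha}\le S_\lambda+q/2+7F_\lambda/\alpha.$$
Together with the normal interval for $f_0$, this proves that (5) is $\alpha$-honest. On $L$, we have $q=0$ and $\mathbb E|S_\lambda|\le\sqrt2F_\lambda$. The expected length is then $\lesssim_\alpha\sigma_0+\sqrt{D_\lambda F_\lambda}$, and $\sqrt{D_\lambda F_\lambda}\le(D_\lambda+F_\lambda)/2$.

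**Lower bound.** Use $2d\sqrt x=\inf_{\lambda>0}(d^2/\lambda+\lambda x)$ and the convex–concave minimax theorem to obtain
$$\Psi=\max_{\Sigma\succeq0,\ \|\Sigma\|_F\le1}\ \sum_{i\in T}\bar d_i\sqrt{a_i^T\Sigma a_i}. \tag{8}$$

At each state, the advantages of the optimal actions sum to zero. Their maximum is therefore at least the sum of their absolute values divided by $2m_a$. In (4), use the policy that at each step follows $\pi_0$ with probability $1/2$ and otherwise takes the optimal action of largest advantage. This gives
$$f(\zeta)-f_0(\zeta)\ge\frac1{4Km_a}\sum_{i\in T}\bar d_i|A_i(\zeta)|.$$

Let $\Sigma$ attain (8), and take $\xi\sim\mathcal N(0,\Sigma/2)$. It is feasible in (2), because
$$\mathbb Ee^{|\langle\xi,\xi'\rangle|}\le2\det(I-\Sigma^2/4)^{-1/2}\le2(3/4)^{-1/2}<4.$$
Since $\mathbb Ef_0(\xi)=0$, we get $\Gamma\ge\mathbb Ef(\xi)\ge\Psi/(4\sqrt\pi Km_a)$. Also $f\ge f_0$ implies $\Gamma\ge\sigma_0$. Apply Theorem 2. ∎

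## Appendix B. Proof of the Result in Section 4

### B.1. Proof of Theorem 4

**Lower bound.** Take an $\alpha$-honest plan, any $\ell>\mathbb E_0|C|$, and its expected allocation $\bar w$ at zero. The event $C\subset[-4\ell,4\ell]$ has probability at least $1/2$ at zero. By (7), it has probability greater than $1/4$ whenever $\|\zeta\|_{\bar w}<1/2$. Honesty forces $|f(\zeta)|\le4\ell$ for these $\zeta$. Hence $\sigma^*\le\bar\sigma(\bar w)\le8\ell$.

**Upper bound.** The first bound follows from Corollary 2, applied to an allocation that nearly attains $\sigma^*$.

For the second, assume $\kappa<\infty$. Then $A_i\equiv0$ for $i\in T\setminus T_+$. If $T_+$ is empty, then $f=0$, so assume that it is not. All sums and maxima below are over $T_+$. Put
$$x_i=A_i(\zeta)/\sigma_i,\qquad q=\sum_ip_ix_i^2.$$
Equations (3) and (4) and Cauchy–Schwarz give
$$0\le f(\zeta)-f_0(\zeta)\le\bar\sigma(p)\sqrt q.$$

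Suppose $q>0$. Indices with $x_i^2\ge q/2$ contribute at least $q/2$ to $q$. The minimum of $E_i/(p_ix_i^2)$ over these indices is exponential with rate at least $q/2$. Since $t_i\ge\min\{1,p_i/E_i\}$, with probability at least $1-\alpha/3$,
$$\max_it_ix_i^2\ge\frac q{2\log(3/\alpha)}. \tag{9}$$
This also holds trivially when $q=0$.

Given the allocation, the variable
$$Z_i=\sqrt{\frac{t_i}{4\kappa\bar t}}\ \frac{A_i(\hat\zeta)}{\sigma_i}$$
is normal with variance at most one. Put $B=\max_i|Z_i|+z_{\alpha/6}$. By considering an index that maximizes $t_ix_i^2$, we find that, with probability at least $1-\alpha/3$,
$$\max_it_ix_i^2\le4\kappa\bar tB^2. \tag{10}$$

Finally, $w\ge p/2$ implies $\operatorname{Var}f_0(\hat\zeta)\le2\bar\sigma(p)^2$. By (9), (10) and a union bound, the interval
$$f_0(\hat\zeta)+\bar\sigma(p)\Big[-\sqrt2z_{\alpha/6},\ \ \sqrt2z_{\alpha/6}+B\sqrt{8\kappa\bar t\log(3/\alpha)}\Big]$$
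is $\alpha$-honest.

For $\zeta\in L$, all $Z_i$ are centered, so $\mathbb E[B\mid(t_i)]\le\sqrt{2\log(2N)}+z_{\alpha/6}$. Moreover, $\mathbb E\min\{1,p_i/E_i\}\le p_i(2+\log(1/p_i))$, which gives $\mathbb E\bar t\le3+\log N$. The expected length is therefore $\lesssim_\alpha\sigma^*\sqrt\kappa\log N$. ∎

## References

Addario-Berry L, Broutin N, Devroye L, Lugosi G (2010) On combinatorial testing problems. *Ann. Statist.* 38.

Al Marjani A, Garivier A, Proutiere A (2021) Navigating to the best policy in Markov decision processes. *NeurIPS*.

Andoni A (2017) High frequency moments via max-stability. *ICASSP*.

Andoni A, Krauthgamer R, Onak K (2011) Streaming algorithms via precision sampling. *FOCS*.

Armstrong TB, Kolesár M (2018) Optimal inference in a class of regression models. *Econometrica* 86.

Chen LHY, Goldstein L, Shao QM (2011) *Normal Approximation by Stein's Method*. Springer.

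Dann C, Li L, Wei W, Brunskill E (2019) Policy certificates: Towards accountable reinforcement learning. *ICML*.

Elliott G, Müller UK, Watson MW (2015) Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83.

Fang Z, Santos A (2019) Inference on directionally differentiable functions. *Rev. Econom. Stud.* 86.

Hirano K, Porter JR (2012) Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Hirano K, Porter JR (2023) Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

Hu M, Hu JQ, Zhou E (2026) Optimal data acquisition for reinforcement learning: A large deviations perspective. arXiv:2605.28675.

Ingster YI, Suslina IA (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kraft C (1955) Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* 2.

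Kueffner K, Meggendorfer T, Weininger M, Wienhöft P (2026) Anytime-valid data-driven verification for MDPs. arXiv:2606.25797.

Laber EB, Lizotte DJ, Qian M, Pelham WE, Murphy SA (2014) Dynamic treatment regimes: Technical challenges and applications. *Electron. J. Statist.* 8.

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li KC (1989) Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

Low MG (1997) On nonparametric confidence intervals. *Ann. Statist.* 25.

Lu N, Lee E, Ao R, Simchi-Levi D, Lu J (2026) Optimal value inference for reinforcement learning. arXiv:2609.09981.

Luedtke AR, van der Laan MJ (2016) Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.

Maurey B (1991) Some deviation inequalities. *Geom. Funct. Anal.* 1.

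Pratt JW (1961) Length of confidence intervals. *J. Amer. Statist. Assoc.* 56.

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Robins JM (2004) Optimal structural nested models for optimal sequential decisions. *Proc. Second Seattle Symposium in Biostatistics*.

Shi C, Zhang S, Lu W, Song R (2022) Statistical inference of the value function for reinforcement learning in infinite-horizon settings. *J. Roy. Statist. Soc. B* 84.

Talagrand M (2003) *Spin Glasses: A Challenge for Mathematicians*. Springer.

van der Vaart AW (1998) *Asymptotic Statistics*. Cambridge University Press.

Whitehouse J, Austern M, Syrgkanis V (2025) Inference on optimal policy values and other irregular functionals via smoothing. arXiv:2507.11780.

Zhu Y, Dong J, Lam H (2019) Uncertainty quantification and exploration for reinforcement learning. arXiv:1910.05471.
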